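# Two pulls per arm suffice to learn any hidden Markov model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of learning a hidden Markov model with $K$ states that emits $d$ symbols from an alphabet of size $A$. From independent sequences, this is at least as hard as learning parity with noise. We give the learner the smallest possible amount of repeated measurement: a random prefix is continued twice instead of once. (i) We introduce the DSL algorithm, which uses such data to learn every hidden Markov model in total variation, in time polynomial in $d$, $A$, $K$ and the inverse accuracy. (ii) We deduce that every stationary reversible hidden Markov model is learnable in polynomial time from ordinary independent sequences. Neither result needs a separation, observability, mixing or minimal-weight condition. Earlier polynomial-time guarantees for general hidden Markov models required adaptive queries at chosen prefixes.

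## 1 Introduction

We consider unsupervised learning with **repeated measurements**. A source emits a word $X=(X_1,\dots,X_d)$. At each position, the past acts on the future through a hidden state that takes $K$ values. The learner must output a distribution close to the law $P$ of $X$.

Polynomially many samples suffice at the information level. Yet a two-state model can encode a noisy parity [15, 19], so no polynomial-time algorithm is expected. This is one of the oldest computation-information gaps in unsupervised learning.

**Repeated measurements and computational barriers.** Thuot, Carpentier, Giraud and Verzelen [24] showed that the gap of high-dimensional clustering [8] disappears when each item is an arm that can be pulled several times. Their algorithm pulls a few representative arms many times. It estimates quadratic quantities by *dual sampling*, that is, by multiplying two independent measurements of the same arm. They suggest that repeated sampling may remove other conjectured gaps as well.

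For a sequence model, an arm is the situation of the source after $t$ steps, and a pull is a continuation from that situation. Two completions of the same prompt are an example. This leads to two questions.

1. How many pulls per arm are needed to remove the barrier for hidden Markov models, and must the learner choose the arms?
2. Does the answer give new algorithms when no repeated measurement is available?

**Contributions.** We answer both.

1. Two pulls of *random* arms suffice (Theorem 4.1). This holds for every distribution of rank at most $K$, and the data can be collected in advance. With one pull the problem is as hard as noisy parity (Theorem 3.1).
2. In a stationary reversible model, the past and the future are two pulls of the same arm. Hence all such models are learnable in polynomial time from ordinary samples (Theorem 5.1).

We also show that arbitrary mixtures of Markov chains are learnable from two trajectories per arm. For balanced groups this gives Bayes-optimal pairwise clustering without separation (Theorem 5.2). To our knowledge these three upper bounds are new.

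**Related literature on hidden Markov models.** Spectral algorithms [19, 12] need rank conditions and pay for small singular values. Sharan et al. [23] obtain average prediction error $\varepsilon$ without such conditions, at cost $A^{O(\log(K)/\varepsilon)}$. Reversible models are standard in molecular kinetics [20], but we know of no earlier polynomial guarantee for the whole class.

Kakade, Krishnamurthy, Mahajan and Zhang [13] let the learner request continuations of prefixes of its choice, and proved a guarantee under a fidelity condition. Liu and Moitra [18] removed that condition. Their theorem is the closest to ours. Their algorithm chooses prefixes adaptively and queries them repeatedly to estimate conditional probabilities. One conditional query simulates one of our observations, so Theorem 4.1 implies their learnability result.

We borrow several ideas:

- Growing a set of tests until a model is consistent goes back to Angluin [2]; see also [3, 17].
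- Our termination argument is the elliptical potential argument [1, 22].
- A convex program solved along a word, combined with such a potential, is used by Golowich, Liu and Shetty [10] for low logit rank, with logit queries.

The new ingredient is to turn the *dual solution* of such a program into a new test. This needs neither counterexamples nor queries.

**Related literature on mixtures.** Pairs of observations are a known tool for estimating a latent subspace in an explicit feature space [21, 16]. Here that space has dimension $A^d$. Polynomial-time methods for Gaussian location mixtures appear in [6, 7]. With single observations, mixtures of product distributions face superpolynomial statistical-query lower bounds; see [9, 5]. The algorithms of [11, 14] for mixtures of Markov chains use non-degeneracy, or mixing and separation.

**Outline.** Section 2 defines the model and Section 3 gives the lower bound. Section 4 presents DSL, Section 5 its applications, and Section 6 a discussion. Complete proofs are in the appendices.

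## 2 Setting and notation

Let $\Omega$ be an alphabet of size $A\ge2$, and let $X\in\Omega^d$ have law $P$. We write $|\cdot|$ for the Euclidean norm, and $\mu(f)$ for the integral of $f$ against a signed measure $\mu$. For a word $u$ of length at most $d$, $P(u)$ is the probability that $X$ starts with $u$.

**The repeated sampling setting.** An *arm of depth $t$* is a realisation of a random variable $Z_t$, where $0\le t<d$.

**Assumption 2.1 (Rank $K$).** For each $t$, the conditional law of $X_{>t}$ given $(Z_0,X_{\le t},Z_t)$ depends only on $Z_t$. These laws, written $\nu_t^{Z_t}$, lie in a linear space of dimension at most $K$.

Pulling the arm returns an independent draw from $\nu_t^{Z_t}$. The learner receives fresh random arms and pulls each of them twice. It need not observe $Z_t$.

*Remark 2.2.* In a hidden Markov model (HMM), the pair $(X_t,H_t)$ is drawn from a kernel that depends on $t$ and on $H_{t-1}\in[K]$. Assumption 2.1 then holds both with $Z_t=H_t$ and with $Z_t=X_{\le t}$. The second choice covers every $P$ whose matrices $(P(uz))_{u\in\Omega^t,z\in\Omega^{d-t}}$ have rank at most $K$.

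**The learning problem.** A strategy is $(\varepsilon,\delta)$-PAC if, with probability at least $1-\delta$, it returns a distribution $Q$ with $\|P-Q\|_1\le\varepsilon$. Its budget is the number of pulls. Its running time also bounds the time needed to evaluate and sample $Q$. We count arithmetic operations, comparisons and square roots on real numbers.

**Tests and dual sampling.** A *test of depth $t$* is a real function on $\Omega^{d-t}$, and $\mathbf 1$ is the constant test. For a word $u$ of length $s\le t$, the test $u\otimes f$ has depth $t-s$ and is defined by
$$(u\otimes f)(u'z)=\mathbb 1\{u'=u\}f(z).$$
Our analysis uses only the following properties of the data.

**Assumption 2.3 (Dual sampling of order $K$).** There is a random probability measure $\nu$ on $\Omega^d$ with $\mathbb E\nu=P$. For each $t<d$, the learner can draw independent *dual samples* $(W,Y,Y')\in\{0,1\}\times\Omega^{d-t}\times\Omega^{d-t}$ with the following properties.

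(i) At depth $0$, $W=1$, and $Y,Y'$ are independent draws from one realisation of $\nu$.

(ii) The form $\langle f,g\rangle_t=\mathbb E[Wf(Y)g(Y')]$ is symmetric, positive semidefinite and of rank at most $K$. We write $\|\cdot\|_t$ for its seminorm.

(iii) There are numbers $\ell_t(u)\ge0$, $u\in\Omega^t$, such that for all tests $f$ of depth $t$,
$$\mathbb E\,|\nu(u\otimes f)|\le \ell_t(u)\,\|f\|_t,\qquad\text{and}\qquad \sum_{u\in\Omega^t}\ell_t(u)\le K. \tag{1}$$

**Lemma 2.4.** *Under Assumption 2.1, two pulls of a random arm satisfy Assumption 2.3, with $W=1$ and $\nu=\nu_0^{Z_0}$.*

## 3 Lower bound on the number of pulls

In the problem $\mathrm{LPN}_g$, one must recover a set $I\subset[g]$. Each example is a uniform $x\in\{0,1\}^g$, labelled by $\bigoplus_{i\in I}x_i$ flipped with probability $1/4$. The best known running time is $2^{O(g/\log g)}$ [4]. The next statement adapts the classical reduction of [15, 19]. It holds for both kinds of arms in Remark 2.2.

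**Theorem 3.1.** *Let $d\ge s+g+1$. Suppose that arms of depths $s+1,\dots,s+g$ can be pulled only once, and all other arms as often as desired. Any $(1/20,1/10)$-PAC strategy for binary two-state HMMs with running time $\tau$ gives an algorithm for $\mathrm{LPN}_g$ that runs in time $\mathrm{poly}(\tau,d)$ and succeeds with probability at least $4/5$.*

*Sketch of proof.* We hide a noisy parity inside the window. Outside it, the future does not depend on the arm, so repeated pulls are ordinary samples. See Appendix A. ∎

The case $s=0$, $g=d-1$ shows that one pull per arm is not enough, unless LPN is solvable in polynomial time.

## 4 DSL and upper bound on the budget

The Dual Sampling Learner (DSL) keeps, at each depth $t<d$, a list $F_t$ of *representative tests* with values in $[-1,1]$. It has two subroutines:

**1-** PRF (Pathwise Ridge Filter) builds a distribution $Q$ from the current lists.

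**2-** RTI (Representative Test Identification) uses PRF to search for a missing test.

For a precision $\eta\le 1/(2A)$, set
$$\zeta=\frac{\eta^6}{20},\quad R=\Big\lceil 8AK\log\frac{AK}{\zeta}\Big\rceil,\quad J=4AR,\quad B=\frac{\sqrt J}{3\zeta},\quad S=30dJ,$$
$$\mathcal L=\log\frac{6d^3J^3B}{\delta},\qquad n=\Big\lceil \frac{2J^2\mathcal L}{\zeta^2}\Big\rceil,\qquad m=\lceil B\mathcal L\rceil .$$
The lists never contain more than $R$ tests.

### 4.1 Warm-up: prediction with given representatives

**Estimating inner products.** The *dictionary* $D_t$ is the list $F_t$ followed by the tests $a\otimes f$, for $a\in\Omega$ and $f$ either in $F_{t+1}$ or equal to $\mathbf 1$. Here $F_d$ is empty, and repeated functions are kept as distinct entries. The length of $D_t$ is at most $R+A(R+1)\le J/2$.

Let $M_t$ be the Gram matrix of $D_t$ for $\langle\cdot,\cdot\rangle_t$. From $n$ dual samples, let $\hat M_t$ be its symmetrised empirical version plus $\zeta I$. Let $\hat v$ be the empirical mean of the vector $F_0(Y)$. With high probability,
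$$0\preceq \hat M_t-M_t\preceq 2\zeta I\quad\text{for all }t,\qquad |\hat v-P(F_0)|\le\zeta. \tag{2}$$

**PRF subroutine.** The indicator of a word $x$ is too rare to be estimated directly. We replace it, one letter at a time, by combinations of representatives. If each replacement were chosen separately, the coefficients could grow exponentially in $d$. PRF therefore chooses all of them jointly, for the particular word $x$.

We define $Q$ by induction on the length. Let $x\in\Omega^b$ with $1\le b\le d$. Put $q_t=Q(x_t\mid x_{<t})$ for $t<b$, and $q_b=1$. For coefficients $\alpha_t\in\mathbb R^{F_t}$, $0\le t<b$, define
$$g_t=\alpha_t\cdot F_t,\qquad g_b=\mathbf 1,\qquad r_t=\frac{x_{t+1}\otimes g_{t+1}}{q_{t+1}}-g_t. \tag{3}$$
Let $\rho_t\in\mathbb R^{D_t}$ be the coefficient vector of $r_t$ read from this formula. It is affine in $\alpha$. PRF solves the ridge regression
$$\sigma(x)^2=1+\min_{\alpha}\sum_{t<b}\Big(|\alpha_t|^2+\eta^{-4}\rho_t^\top \hat M_t\rho_t\Big). \tag{4}$$
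From now on $\alpha_t,g_t,r_t,\rho_t$ denote the values at the minimiser. We set
$$\hat p(x)=\alpha_0\cdot\hat v,\qquad Q(a\mid x_{<b})=\eta+(1-A\eta)\frac{\hat p(x_{<b}a)_+}{\sum_{a'}\hat p(x_{<b}a')_+}, \tag{5}$$
where the fraction is $1/A$ if its denominator vanishes.

The score $\sigma(x)$ acts as a certificate. If it is moderate on average, then $Q$ is close to $P$. Note that **PRF never evaluates a test**. It reads only the numbers $\hat M_t$ and $\hat v$.

### 4.2 Main algorithm DSL

**RTI subroutine.** Fix $0\le t<b\le d$ and $u\in\Omega^t$. Let $\mu$ be the following list of at most $J$ signed measures on $\Omega^{d-t}$:
$$f\mapsto\langle g,f\rangle_t\quad(g\in D_t),\qquad\quad f\mapsto\langle g,u_t\otimes f\rangle_{t-1}\quad(g\in D_{t-1}). \tag{6}$$
For $x\in\Omega^b$ starting with $u$, define the coefficient vector
$$\beta_t(x)=\eta^{-4}\big(\rho_t,\,-\rho_{t-1}/q_t\big). \tag{7}$$
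When $t=0$, the second halves of (6) and (7) are omitted.

Let $V=(\mu_i(f))_{f\in F_t,\,i}$. Its two blocks are submatrices of $M_t$ and $M_{t-1}$. Let $\hat V$ consist of the same submatrices of $\hat M_t$ and $\hat M_{t-1}$. Compute a Cholesky factorisation
$$C^\top C=\hat V^\top\hat V+9\zeta^2I,$$
and let $w_j$ be the $j$-th column of $C^{-1}$. The *candidate tests* $\varphi_j$ and their *witnesses* $\psi_j$ are
$$\varphi_j(y)=\frac{(C\beta_t(x))_j}{2\sigma(x)}\quad\text{with } x=u\,y_1\cdots y_{b-t},\qquad\quad \psi_j=w_j\cdot\mu. \tag{8}$$

Each witness is small on all current representatives. So a large value of $\psi_j(\varphi_j)$ means that $\varphi_j$ is not yet represented. By (6), this value is a known combination of expectations over dual samples of depths $t$ and $t-1$. We estimate it by the corresponding empirical means.

> **Algorithm DSL.** Start with empty lists $F_0,\dots,F_{d-1}$ and repeat the following round.
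>
> 1. Compute $(\hat M_t)$ and $\hat v$ from $n$ new dual samples at each depth. They define $Q$ through PRF.
> 2. For each pair $t<b$, draw $m$ words $u\in\Omega^t$ from $Q$ and form their candidates (8).
> 3. Estimate all the values $\psi_j(\varphi_j)$ from $n$ further dual samples at each depth.
> 4. If some estimate is at least $5$, append one such $\varphi_j$ to its list $F_t$. Otherwise stop, and return $Q$, $F_0$ and
> $$h(x)=Q(x_{<d})\,\alpha_0(x)\,\mathbb 1\{\sigma(x)\le\eta^{-1/3}\},\qquad x\in\Omega^d.$$
>
> Abort if some $\hat M_t$ is not positive semidefinite, or if a list reaches length $R$.

A new test is stored as $(t,b,u,j)$ together with the numbers $\hat M_s,\hat v$ of its round. Evaluating it calls no earlier test, so the evaluation cost does not compound across rounds.

**Theorem 4.1.** *Let $\varepsilon,\delta\in(0,1)$, and let $\eta$ be the largest power of $1/2$ below $1$ such that $S^3\eta^{1/3}\le\varepsilon^2$. Under Assumption 2.3, DSL uses at most $2dRn$ dual samples at each depth. Its budget and running time are polynomial in $d,A,K,1/\varepsilon$ and $\log(1/\delta)$. With probability at least $1-\delta$, its output satisfies*
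$$\|P-Q\|_1\le\varepsilon\qquad\text{and}\qquad \mathbb E_\nu\big\|\nu-h\cdot\nu(F_0)\big\|_1^2\le\varepsilon^2. \tag{9}$$
*The functions $Q$, $h$ and $F_0$ can be evaluated, and $Q$ can be sampled, in polynomial time. In particular, every HMM is learnable in polynomial time from two pulls per arm.*

The second bound in (9) says that the whole law of a typical arm is, up to a small error, a known linear function of the means of fewer than $R$ tests.

*Sketch of proof.* The optimality conditions of (4) bound the average of $\sigma$ by a sum of the values $\psi_j(\varphi_j)$. Hence, when RTI finds nothing, the score is moderate and $Q$ is accurate. When RTI finds a test, a determinant of dimension at most $2AK$ is multiplied by at least $6$. This happens fewer than $R$ times per depth. See Appendix B. ∎

## 5 Applications

**Reversible models, without repeated measurements.** Let $(H_t)$ be a stationary Markov chain on $[K]$, with law $\pi$ and a transition matrix $\mathsf T$ satisfying $\pi_i\mathsf T_{ij}=\pi_j\mathsf T_{ji}$. Given the chain, the symbols $X_t$ are independent, and the law of $X_t$ is a fixed function of $H_t$. We call this a stationary reversible HMM.

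**Theorem 5.1.** *Given independent copies of $(X_1,\dots,X_T)$ from any stationary reversible HMM, one can compute, with probability at least $1-\delta$, a nonnegative function within $\varepsilon$ of its law in $\ell^1$. The sample size and running time are polynomial in $T,A,K,1/\varepsilon$ and $\log(1/\delta)$. The function can be evaluated in polynomial time, and its normalisation can be sampled in expected polynomial time.*

The transition and emission matrices may be singular, and the chain may be reducible. The theorem therefore covers the colours seen by a stationary random walk on any weighted undirected graph with coloured vertices, as well as mixtures of such walks.

**Clustering of trajectories.** We return to a population of arms split into $K$ hidden groups, as in [24]. A random arm belongs to group $k$ with probability $\theta_k$. Pulling it returns a whole trajectory of an arbitrary, possibly inhomogeneous, Markov chain with law $P_k$ on $\Omega^d$. Independent coordinates are a special case. Here no trajectory is restarted from an intermediate position.

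**Theorem 5.2.** *From two pulls of polynomially many random arms, the laws*
$$P=\sum_k\theta_kP_k\qquad\text{and}\qquad P^{(2)}=\sum_k\theta_kP_k\otimes P_k$$
*can be learned in the sense of Theorem 5.1, in time polynomial in $d,A,K,1/\varepsilon$ and $\log(1/\delta)$.*

*If $\theta_k=1/K$ for all $k$, one also obtains a polynomial-time rule that decides whether two new arms, each pulled once, belong to the same group. Its error probability is within $\varepsilon$ of that of the Bayes rule that knows $P_1,\dots,P_K$.*

Both theorems are proved in Appendix C.

## 6 Discussion

**Optimality of two pulls.** If LPN is hard, Theorems 3.1 and 4.1 show that exactly two pulls per arm are needed for polynomial-time learning.

They also describe the role of the depths. Suppose second pulls are unavailable on at most $g$ consecutive depths. We can treat each block between available depths as one letter and take $Z_0$ constant. DSL then learns $P$ with $A$ replaced by $A^{g+1}$. By Theorem 3.1, a polynomial dependence on $g$ would break LPN.

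**Comparison with active clustering.** In [24], the barrier is removed by concentrating the budget on a few representative arms. Here no arm is ever estimated accurately. The representatives are tests, and all the adaptivity lies in the computation. On the other hand, [24] attains the optimal budget up to constants, whereas we only pass from superpolynomial to polynomial cost.

**Conclusion and limitations.** One repeated measurement removes the computational barrier for hidden Markov models, and reversibility supplies that measurement from a single sequence. Several questions remain.

- Our polynomial is large. Up to logarithms the budget is $d^2A^5K^3\eta^{-12}$, so the algorithm is not practical as stated.
- The output is not itself an HMM with $K$ states. The hidden parameters are in general not identifiable.
- We assume a finite alphabet and exact rank. Guarantees under a fixed amount of misspecification are open.

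## A Proof of the lower bound

Let all bits of $X$ other than $X_{s+g+1}$ be independent and uniform. Let $X_{s+g+1}$ equal $\chi=\bigoplus_{i\in I}X_{s+i}$, flipped with probability $1/4$. This is a two-state HMM. The state is the running parity at times $s+1,\dots,s+g$, and is $0$ at all other times.

At depths outside the window, the future is independent of the arm. At depths inside it, each arm is pulled once. So every pull is the suffix of an independent copy of $X$, and can be simulated from one LPN example.

Suppose $\|P-Q\|_1\le1/20$. Given the other $d-1$ bits, let $\hat\chi$ be the value of bit $s+g+1$ that $Q$ prefers. Each configuration with $\hat\chi\ne\chi$ contributes at least $2^{-(d-1)}/2$ to $\|P-Q\|_1$. Hence $\hat\chi\neq\chi$ on at most a tenth of the configurations.

Evaluate $\hat\chi$ at a uniform configuration, and again after flipping bit $s+i$. With probability at least $4/5$, the two values differ exactly when $i\in I$. Majority votes over $O(\log(2g))$ repetitions recover $I$ with probability at least $9/10$. Together with the failure probability of the strategy, this gives success probability at least $4/5$. ∎

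## B Analysis of DSL

### B.1 Proof of Lemma 2.4

Property (i) holds by definition. We have $\langle f,g\rangle_t=\mathbb E[\nu_t^{Z_t}(f)\nu_t^{Z_t}(g)]$, which gives (ii).

Take orthonormal tests $f_1,\dots,f_k$, with $k\le K$, that span all tests modulo the null space of the form. That null space has finite dimension, so $\nu_t^{Z_t}$ vanishes on it almost surely. Put $\Gamma^2=\sum_j\nu_t^{Z_t}(f_j)^2$. Then $\mathbb E\Gamma^2=k$, and almost surely $|\nu_t^{Z_t}(f)|\le\Gamma\|f\|_t$ for all $f$.

By Assumption 2.1,
$$\nu(u\otimes f)=\mathbb E\big[\mathbb 1\{X_{\le t}=u\}\,\nu_t^{Z_t}(f)\,\big|\,Z_0\big].$$
So (1) holds with $\ell_t(u)=\mathbb E[\mathbb 1\{X_{\le t}=u\}\Gamma]$, and these numbers sum to $\mathbb E\Gamma\le\sqrt K$. ∎

### B.2 Proof of Theorem 4.1

The choice of $\eta$ gives $\eta\le S^{-9}\le1/(2A)$. Since $S$ depends only logarithmically on $\eta$, the quantity $1/\eta$ is polynomial in $d,A,K,1/\varepsilon$.

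Every round but the last appends a test, so there are at most $dR$ rounds. This gives the budget. Evaluating $Q$, $h$ or a stored test, or sampling from $Q$, takes at most $dA$ ridge regressions in at most $dR$ variables, and one Cholesky factorisation. The running time is therefore polynomial. It remains to prove (9).

#### Step 1: bounds on candidates and witnesses

Suppose the matrices $\hat M_t$ are positive semidefinite. Fix $x\in\Omega^b$ and write $\sigma=\sigma(x)$. By (4), $1+\sum_t|\alpha_t|^2\le\sigma^2$. Since $q_t\ge\eta$, (3) gives
$$\sum_t|\rho_t|^2\le 1+(1+\eta^{-2})\sum_t|\alpha_t|^2\le \frac{2\sigma^2}{\eta^2}. \tag{10}$$
Then (7) gives $\sum_t|\beta_t|^2\le 2\eta^{-10}\sum_t|\rho_t|^2$, that is,
$$\Big(\sum_t|\beta_t|^2\Big)^{1/2}\le\frac{2\sigma}{\eta^6}=\frac{\sigma}{10\zeta}. \tag{11}$$

Setting the derivative of (4) in $\alpha_{t,f}$ to zero yields
$$\alpha_{t,f}=\eta^{-4}\Big[(\hat M_t\rho_t)_f-q_t^{-1}(\hat M_{t-1}\rho_{t-1})_{x_t\otimes f}\Big],$$
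without the last term if $t=0$. With the notation of RTI for $u=x_{\le t}$, this reads
$$\hat V\beta_t=\alpha_t. \tag{12}$$

**Lemma B.1.** *Every candidate satisfies $\|\varphi_j\|_\infty\le1$, and every witness satisfies $\|\psi_j\|_1\le\|w_j\|_1\le B$. If (2) holds, then also $\|V-\hat V\|_{op}\le3\zeta$ and $|\psi_j(F_t)|^2\le2$.*

*Proof.* By (11) and (12),
$$|C\beta_t|^2=|\alpha_t|^2+9\zeta^2|\beta_t|^2\le1.09\,\sigma^2,$$
so $|\varphi_j|\le1$. Next,
$$|\hat Vw_j|^2+9\zeta^2|w_j|^2=|Cw_j|^2=1. \tag{13}$$
Hence $\|w_j\|_1\le\sqrt J/(3\zeta)=B$. By induction on the rounds, all tests in the dictionaries are bounded by $1$. So each measure in (6) has $\ell^1$ norm at most $1$, and $\|\psi_j\|_1\le\|w_j\|_1$.

Under (2), each of the two blocks of $V-\hat V$ has operator norm at most $2\zeta$. Thus $\|V-\hat V\|_{op}\le2\sqrt2\,\zeta\le3\zeta$. Finally, by (13),
$$|\psi_j(F_t)|=|Vw_j|\le|\hat Vw_j|+3\zeta|w_j|\le\sqrt2. \qquad∎$$

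#### Step 2: an event of large probability

In a given round, call $u\in\Omega^t$ *bad* for $(t,b)$ if $\max_j\psi_j(\varphi_j)>6$. Let $\mathcal Y$ be the event that the following hold in every round.

- (a) The bounds (2) hold.
- (b) For each $(t,b)$ whose bad words have $Q$-probability above $1/B$, one of the $m$ drawn words is bad.
- (c) Every estimate in line 3 is within $1$ of its expectation.

We bound each failure probability conditionally on the past. We use Hoeffding's inequality: an average of $n$ independent variables in $[-c,c]$ deviates from its mean by more than $s$ with probability at most $2e^{-ns^2/(2c^2)}$.

For (a), it suffices that all empirical entries be accurate to $\zeta/J$. There are at most $dJ^2/4+R$ entries, so (a) fails with probability at most $dJ^2e^{-\mathcal L}$.

Property (b) fails with probability at most $d^2e^{-m/B}\le d^2e^{-\mathcal L}$.

In (c) there are at most $d^2mJ$ estimates. Each is an average of $n$ independent variables bounded by $\|w_j\|_1\le B$. Since $n/(2B^2)\ge2\mathcal L$, (c) fails with probability at most $2d^2mJe^{-2\mathcal L}\le4d^2BJe^{-\mathcal L}$.

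Summing over at most $dR\le dJ$ rounds gives
$$\mathbb P(\mathcal Y^c)\le6d^3J^3Be^{-\mathcal L}=\delta.$$
We work on $\mathcal Y$ from now on.

#### Step 3: few representatives are added

**Lemma B.2.** *On $\mathcal Y$, DSL does not abort.*

*Proof.* By (2), the matrices $\hat M_t$ are positive semidefinite. Suppose that $F_t$ reaches length $R$. Let $\varphi^1,\dots,\varphi^R$ be its tests in order of insertion, and $\psi^1,\dots,\psi^R$ their witnesses. By Lemma B.1 and (c),
$$\|\varphi^i\|_\infty\le1,\qquad\|\psi^i\|_1\le B,\qquad\sum_{l<i}\psi^i(\varphi^l)^2\le2,\qquad\psi^i(\varphi^i)\ge4.$$

Let $\mathcal V$ be the span of all measures $\langle g,\cdot\rangle_t$ and $\langle g,a\otimes\cdot\rangle_{t-1}$, over all tests $g$ and letters $a$. It contains every witness. By Assumption 2.3(ii), its dimension $k$ is at most $(A+1)K\le2AK$.

By John's theorem, $\mathcal V$ carries a Euclidean norm with $\|\psi\|_1\le|\psi|\le\sqrt k\,\|\psi\|_1$. The functional $\psi\mapsto\psi(\varphi^i)$ is then represented by a vector $v_i$ with $|v_i|\le1$. Put
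$$\Sigma_i=\frac{I}{kB^2}+\sum_{l<i}v_lv_l^\top .$$
We have $(\psi^i)^\top\Sigma_i\psi^i\le3$. By Cauchy–Schwarz, $16\le3\,v_i^\top\Sigma_i^{-1}v_i$. Therefore
$$\det\Sigma_{i+1}=(1+v_i^\top\Sigma_i^{-1}v_i)\det\Sigma_i\ge6\det\Sigma_i.$$
Bounding the last determinant by the trace gives $6^R\le(1+RB^2)^k$.

Write $\iota=\log(AK/\zeta)\ge4$. Then $R\le9AK\iota$ and $9\iota\le e^{\iota}$, so
$$1+RB^2\le AR^2/\zeta^2\le e^{5\iota}.$$
Hence $R\log6\le10AK\iota$, which contradicts $R\ge8AK\iota$. ∎

So DSL stops in line 4. All quantities below refer to the last round. By (b) and (c), the bad words of each pair $(t,b)$ have $Q$-probability at most $1/B$, since otherwise a test would have been appended. Also $\psi_j(\varphi_j)\le B$ always holds. Therefore
$$\sum_{u\in\Omega^t}Q(u)\sum_j\psi_j(\varphi_j)\le7J\qquad\text{for all }t<b. \tag{14}$$

#### Step 4: the score is moderate on average

This is the main step.

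**Lemma B.3.** *For every $1\le b\le d$, we have $\sum_{x\in\Omega^b}Q(x_{<b})\,\sigma(x)\le S$.*

*Proof.* Fix $x\in\Omega^b$. For $t<b$, consider the signed measure $\xi_t^x=\beta_t(x)\cdot\mu$, where $\mu$ is the list (6) for $u=x_{\le t}$. Explicitly,
$$\xi_t^x(f)=\eta^{-4}\Big[\langle r_t,f\rangle_t-q_t^{-1}\langle r_{t-1},x_t\otimes f\rangle_{t-1}\Big],$$
without the last term if $t=0$.

The recursion (3) has an exact solution, which need not be a combination of representatives:
$$g_t^*=\frac{Q(x_{\le t})}{Q(x_{<b})}\;(x_{t+1}\cdots x_b)\otimes\mathbf 1\quad(t<b),\qquad g_b^*=\mathbf 1.$$
Indeed $g_t^*=q_{t+1}^{-1}\,x_{t+1}\otimes g_{t+1}^*$. Put $e_t=g_t^*-g_t$. Then $e_b=0$ and $r_t=e_t-q_{t+1}^{-1}x_{t+1}\otimes e_{t+1}$. Summation by parts gives
$$\eta^{-4}\sum_{t<b}\|r_t\|_t^2=\sum_{t<b}\xi_t^x(e_t)=\sum_{t<b}\xi_t^x(g_t^*)-\sum_{t<b}\xi_t^x(g_t). \tag{15}$$

We compare two of these sums with the terms of (4). By (2) and (10), and since $4\zeta/\eta^6=1/5$,
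$$\eta^{-4}\sum_t\|r_t\|_t^2\ge\eta^{-4}\sum_t\rho_t^\top\hat M_t\rho_t-\frac{\sigma^2}{5}.$$
By (12),
$$\xi_t^x(g_t)=\alpha_t\cdot V\beta_t=|\alpha_t|^2+\alpha_t\cdot(V-\hat V)\beta_t.$$
Lemma B.1, (11) and Cauchy–Schwarz then give
$$\sum_t\xi_t^x(g_t)\ge\sum_t|\alpha_t|^2-\frac{3\sigma^2}{10}.$$
Inserting both bounds in (15) yields $\sum_t\xi_t^x(g_t^*)\ge\sigma^2/2-1$.

Divide by $\sigma(x)\ge1$, multiply by $Q(x_{<b})$, and sum over $x$. The weights $Q(x_{<b})$ sum to $A$, so
$$\frac12\sum_{x\in\Omega^b}Q(x_{<b})\sigma(x)\le A+\sum_{t<b}\ \sum_{u\in\Omega^t}Q(u)\sum_{z\in\Omega^{b-t}}\frac{\xi_t^{uz}(z\otimes\mathbf 1)}{\sigma(uz)}.$$

For fixed $u$, the list $\mu$ and the matrix $C$ do not depend on $z$. Since $\beta_t=\sum_j(C\beta_t)_j\,w_j$, definition (8) gives
$$\frac{\xi_t^{uz}}{\sigma(uz)}=2\sum_j\varphi_j(z)\,\psi_j.$$
Here $\varphi_j(z)$ is the common value of $\varphi_j$ on the words starting with $z$. The innermost sum above therefore equals $2\sum_j\psi_j(\varphi_j)$. By (14),
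$$\sum_xQ(x_{<b})\sigma(x)\le2A+28dJ\le S. \qquad∎$$

#### Step 5: accuracy of $Q$

For $x\in\Omega^b$, put
$$\Lambda(x)=\sum_{t<b}\frac{\ell_t(x_{\le t})}{Q(x_{\le t})}.$$
This depends only on $x_{<b}$, and $\mathbb E_Q\Lambda\le dK$ by (1). The residuals (3) telescope:
$$\frac{x\otimes\mathbf 1}{Q(x_{<b})}-g_0=\sum_{t<b}\frac{x_{\le t}\otimes r_t}{Q(x_{\le t})}.$$
By (2) and (4), $\|r_t\|_t\le\eta^2\sigma(x)$. Applying $\nu$ and using (1) gives
$$\mathbb E_\nu\Big|\frac{\nu(x)}{Q(x_{<b})}-\alpha_0\cdot\nu(F_0)\Big|\le\eta^2\sigma(x)\Lambda(x). \tag{16}$$

Fix $x_{<b}$ and set $p_a=P(x_{<b}a)/Q(x_{<b})$. By (16), (2) and $\zeta\le\eta^2$,
$$\mathrm{err}_b:=\sum_a|p_a-\hat p(x_{<b}a)|\le\eta^2(1+\Lambda)\sum_a\sigma(x_{<b}a).$$
Cauchy–Schwarz and Lemma B.3 give
$$\mathbb E_Q\sqrt{2\,\mathrm{err}_b}\le\eta\sqrt{2(1+dK)S}\le\eta S.$$

Draw $x\sim Q$ and let $L_b=P(x_{\le b})/Q(x_{\le b})$. Then $L_0=1$, $\mathbb E_QL_b=1$ and $L_{b-1}=\sum_ap_a$. Let $\bar q$ be the probability vector given by the fraction in (5), and let $s$ be its denominator. Taking positive parts does not increase the error, so
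$$\|p-L_{b-1}\bar q\|_1\le\|p-s\bar q\|_1+|s-L_{b-1}|\le2\,\mathrm{err}_b.$$
Moreover $\|\bar q-Q(\cdot\mid x_{<b})\|_1\le2A\eta$. Hence
$$\mathbb E_Q\big[|L_b-L_{b-1}|\,\big|\,x_{<b}\big]=\sum_a\big|p_a-L_{b-1}Q(a\mid x_{<b})\big|\le2\,\mathrm{err}_b+2A\eta L_{b-1}.$$

The function $y\mapsto\min(1,y)$ is concave and subadditive on $[0,\infty)$, and it is at most $\sqrt y$. Therefore
$$\tfrac12\|P-Q\|_1=\mathbb E_Q(1-L_d)_+\le\sum_{b=1}^d\mathbb E_Q\min\big(1,|L_b-L_{b-1}|\big)\le d(\eta S+2A\eta)\le2dS\eta. \tag{17}$$
Since $4dS\eta\le S^3\eta^{1/3}\le\varepsilon$, this proves the first bound in (9).

#### Step 6: accuracy of the linear representation

Write $\hat\nu=h\cdot\nu(F_0)$. Define the subsets $G=\{\sigma\le\eta^{-1/3}\}$ and $G'=\{\Lambda\le1/\eta\}$ of $\Omega^d$. The function $\hat\nu$ vanishes outside $G$, and $|\hat\nu(x)|\le\sqrt R\,\eta^{-1/3}Q(x_{<d})$. We have $\|\nu-\hat\nu\|_1\le U_1+U_2+U_3$, where
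$$U_1=\nu\big((G\cap G')^c\big),\qquad U_2=\sum_{x\in G\cap G'}|\nu(x)-\hat\nu(x)|,\qquad U_3=\sum_{x\notin G'}|\hat\nu(x)|.$$

Since $U_1\le1$, Markov's inequality, Lemma B.3 and (17) give
$$\mathbb EU_1^2\le P\big((G\cap G')^c\big)\le S\eta^{1/3}+dK\eta+2dS\eta.$$

By (16), $\mathbb EU_2\le A\eta^{2/3}$. Also $U_2\le2A\sqrt R\,\eta^{-1/3}$. Hence $\mathbb EU_2^2\le2A^2\sqrt R\,\eta^{1/3}$.

Since $G'$ depends only on $x_{<d}$, Markov's inequality gives $U_3\le A\sqrt R\,\eta^{-1/3}\,dK\eta$.

As $S=120dAR$ and $K\le R$, each of the three second moments is at most $S^3\eta^{1/3}/9$. Thus
$$\mathbb E\|\nu-\hat\nu\|_1^2\le S^3\eta^{1/3}\le\varepsilon^2 .$$
This completes the proof of Theorem 4.1. ∎

## C Proofs for the applications

In this appendix, $\varepsilon$ and $\delta$ are rescaled by constants at the end of each proof.

### C.1 Gluing two halves

**Lemma C.1.** *Suppose the output of DSL satisfies (9), with $\varepsilon\le1/8$. Let $\nu_1,\nu_2$ be random measures, possibly dependent, each distributed as $\nu$. Let $O$ be a random variable with at most $A^2$ values. Given $(\nu_1,\nu_2,O)$, let $(Y,Y')\sim\nu_1\otimes\nu_2$.*

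*From polynomially many new copies of $(O,Y,Y')$, one can compute, with probability at least $1-\delta$, a nonnegative function $\hat\Pi$ within $4\varepsilon$ of their law in $\ell^1$. It can be evaluated in polynomial time, and its normalisation can be sampled in expected polynomial time.*

*Proof.* Put $N_o=\mathbb E[\mathbb 1\{O=o\}F_0(Y)F_0(Y')^\top]$ and $\hat\nu_i=h\cdot\nu_i(F_0)$. Then
$$h(y)^\top N_o\,h(y')=\mathbb E\big[\mathbb 1\{O=o\}\,\hat\nu_1(y)\hat\nu_2(y')\big].$$
The true law is the same expression without the hats. With $E_i=\|\nu_i-\hat\nu_i\|_1$, the $\ell^1$ distance between the two is at most $\mathbb E[E_1+E_2+E_1E_2]\le3\varepsilon$.

Let $\hat N_o$ be the empirical version of $N_o$, and set
$$\hat\Pi(o,y,y')=\big(h(y)^\top\hat N_o\,h(y')\big)_+ .$$
Since $\sum_y|h(y)|\le A\eta^{-1/3}$, the additional error is at most $A^4\eta^{-2/3}\max_o\|\hat N_o-N_o\|_{op}$. By Hoeffding's inequality, polynomially many samples make this at most $\varepsilon$.

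Finally, $\hat\Pi\le R\eta^{-2/3}Q(y_{<d})Q(y'_{<d})$, and $\hat\Pi$ has total mass at least $1/2$. So rejection sampling takes expected polynomial time. ∎

### C.2 Proof of Theorem 5.1

For $T\le2$ the empirical law suffices. Otherwise put $d=\lfloor(T-1)/2\rfloor$, $c=d+1$ and $c'=T-d\in\{c,c+1\}$. Let $\nu^i$ be the law of the next $d$ symbols when the current hidden state is $i$.

Consider the stationary model on $d$ symbols, with $Z_t=H_t$ and $H_0\sim\pi$. It satisfies Assumption 2.1. An arm of depth $t$ is a state drawn from $\pi$, and a pull returns the next $d-t$ symbols.

By reversibility, the chain run backwards from $H_c$ has the same transition matrix as the chain run forwards. By the Markov property, the two runs are independent given $H_c$. Hence the words
$$(X_{c-1},X_{c-2},\dots,X_{c-d+t})\qquad\text{and}\qquad(X_{c+1},X_{c+2},\dots,X_{c+d-t})$$
are two pulls of a random arm of depth $t$. So each observed sequence supplies one dual sample, at any depth we wish. By Lemma 2.4 and Theorem 4.1, we obtain (9) for $\nu=\nu^{H_0}$.

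Now apply Lemma C.1 with $\nu_1=\nu^{H_c}$, $\nu_2=\nu^{H_{c'}}$ and
$$O=(X_c,\dots,X_{c'}),\qquad Y=(X_{c-1},\dots,X_1),\qquad Y'=(X_{c'+1},\dots,X_T).$$
The triple $(O,Y,Y')$ is a reordering of $(X_1,\dots,X_T)$. ∎

### C.3 Proof of Theorem 5.2

Let $\nu=P_k$ with probability $\theta_k$, and let $X,X'$ be two pulls of a random arm. We check Assumption 2.3 with order $AK$.

At depth $0$, use the dual sample $(1,X,X')$. The form has rank at most $K$, and (1) holds with $\ell_0=1$ by Cauchy–Schwarz.

At depth $t\ge1$, use
$$(W,Y,Y')=\big(\mathbb 1\{X_t=X'_t\},\,X_{>t},\,X'_{>t}\big).$$
Write $\pi_k(a)=P_k(X_t=a)$. When $\pi_k(a)>0$, let $\nu^{k,a}$ be the law of $X_{>t}$ under $P_k$ given $X_t=a$. Terms with $\pi_k(a)=0$ are omitted below. Then
$$\langle f,g\rangle_t=\sum_{k,a}\theta_k\,\pi_k(a)^2\,\nu^{k,a}(f)\,\nu^{k,a}(g),$$
which is positive semidefinite of rank at most $AK$. In particular $\sqrt{\theta_k}\,\pi_k(a)|\nu^{k,a}(f)|\le\|f\|_t$. By the Markov property,
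$$\mathbb E|\nu(u\otimes f)|=\sum_k\theta_kP_k(u)\,|\nu^{k,u_t}(f)|\le\Big(\sum_k\sqrt{\theta_k}\,\frac{P_k(u)}{\pi_k(u_t)}\Big)\|f\|_t .$$
The sum of the bracket over $u\in\Omega^t$ is at most $A\sum_k\sqrt{\theta_k}\le AK$. This proves (1).

Theorem 4.1 now gives an estimate $Q$ of $P$. Lemma C.1, with $\nu_1=\nu_2$ and $O$ constant, gives an estimate $\hat\Pi$ of $P^{(2)}$.

For the last claim, consider the observations of two new arms. Their law restricted to the event "same group" is $\kappa_1=P^{(2)}/K$, and restricted to its complement it is $\kappa_0=P\otimes P-\kappa_1$. Put $\hat\kappa_1=\hat\Pi/K$ and $\hat\kappa_0=Q\otimes Q-\hat\kappa_1$, and answer "same group" when $\hat\kappa_1>\hat\kappa_0$.

The excess error of this rule is the sum of $|\kappa_1-\kappa_0|$ over the points where it disagrees with the Bayes rule. At such points,
$$|\kappa_1-\kappa_0|\le|\hat\kappa_1-\kappa_1|+|\hat\kappa_0-\kappa_0|.$$
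So the excess error is at most $\|\hat\kappa_1-\kappa_1\|_1+\|\hat\kappa_0-\kappa_0\|_1\le10\varepsilon$. ∎
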